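\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\om}{\textsc{OneMax}\xspace}
\newcommand{\umdastar}{UMDA$^*$\xspace}
\newcommand{\E}{\mathrm{E}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\med}{median}

\title{A Short Proof of the Upper Bounds on the Runtime of the
Univariate Marginal Distribution Algorithm on OneMax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of Witt's runtime bounds for the Univariate
Marginal Distribution Algorithm (UMDA) on OneMax. For $\lambda=(1+\beta)\mu$
with any constant $\beta>0$, the expected runtime is $O(\lambda n)$ if
$\mu\ge c\log n$ and $O(\lambda\sqrt n)$ if $\mu\ge c\sqrt n\log n$, where $c$
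is a sufficiently large constant. Both bounds are derived from one exponential
inequality for a single generation. No drift theorem or level-based theorem is
used.

The proof also yields slightly stronger statements. It needs no upper bound
on~$\mu$, the first bound holds from every initial frequency vector, and the
second holds with probability $1-O(1/n)$, rather than $\Omega(1)$, when the
borders on the frequencies are removed.
\end{abstract}

\section{Introduction}

Estimation-of-distribution algorithms (EDAs) search by repeatedly fitting a
probability distribution to the best of their own samples. One of the simplest
is the \emph{Univariate Marginal Distribution Algorithm}
(UMDA,~\cite{MP96}), which fits a product distribution on $\{0,1\}^n$ to the
best $\mu$ out of $\lambda$ samples. Its runtime has proved difficult to
determine even on \om, the function that counts the ones in a bit string.

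Dang and Lehre~\cite{DL15} obtained the first bound,
$O(n\log n\log\log n)$ for suitable parameters. Krejca and Witt~\cite{KW17}
proved the lower bound $\Omega(\mu\sqrt n+n\log n)$ for
$\lambda=(1+\beta)\mu$ and constant $\beta>0$. In the same setting,
Witt~\cite[Theorems~3 and~4]{Witt17} showed the upper bounds $O(\lambda n)$ for
$c\log n\le\mu=O(n^{1-\epsilon})$ and $O(\lambda\sqrt n)$ for
$c\sqrt n\log n\le\mu=n^{O(1)}$. Both are tight at the lower end of their
range. His proof classifies the selected individuals by how much one bit matters
for their selection, develops a new negative drift theorem, and follows
individual frequencies as they leave and rejoin their upper border.

The simplest alternative we know of is the level-based analysis of Dang, Lehre
and Nguyen~\cite{DLN19} (see also~\cite{LN17}). It allows an unbounded ratio
$\lambda/\mu$, which we do not consider, but it does not give Witt's theorems in
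full. The ratio has to exceed a large constant (more than $13e$ for the bound
$O(\lambda n)$), and values of $\mu$ between $\sqrt n$ and $\sqrt n\log n$ are
not covered. It also rests on the level-based theorem~\cite{CDEL18}, Feige's
inequality and an anti-concentration bound.

In this paper, we prove Witt's theorems for every $\beta>0$. Beyond basic
probability, the upper bounds use only Hoeffding's inequality and the
unimodality of the Poisson binomial distribution. Two ideas account for the
brevity. First, we break ties with continuous noise and condition on the best
rejected score. The selected individuals are then independent, and a few lines
give a lower-tail bound for the sum of \emph{any} set of frequencies. Second, we
combine two measures of progress. The expected number of zeros in a sample falls
when the sampling variance is large, and the number of frequencies below $1/2$
cannot rise when it is small. A median formed from the two is monotone in both
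situations, which makes an analysis of the upper border unnecessary.

Section~\ref{sec:prelims} fixes the setting and proves the inequality for one
generation. Sections~\ref{sec:above} and~\ref{sec:below} derive the bounds
$O(\lambda\sqrt n)$ and $O(\lambda n)$. Witt's second theorem also states that
the algorithm without borders fails for small~$\mu$, which he infers
from~\cite{KW17}. The appendix proves this directly; the upper bounds do not
depend on it.

\paragraph{Related techniques.}
The size of the selection bias in Lemma~\ref{lem:bias}, and the use of
unimodality and variance to establish it, are from~\cite{Witt17}. So is the idea
of distinguishing large from small variance. Section~\ref{sec:above} follows the
plan of~\cite{NSW10,SW16,Witt17}, with an exponential moment argument as
in~\cite{Hajek82}; see~\cite{DZ20} for related bounds on genetic drift.
Conditioning on an order statistic is a textbook device~\cite{DN03}. The pattern
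of waiting and geometric growth in Lemma~\ref{lem:phase} is the one behind
level-based analysis~\cite{CDEL18,DLN19}. The appendix uses the ancestral
selection graph of Krone and Neuhauser~\cite{KN97}. We have not seen
Lemma~\ref{lem:key} or the median potential elsewhere.

\section{Preliminaries}
\label{sec:prelims}

The UMDA maintains a vector $p=(p_1,\dots,p_n)$ of \emph{frequencies}, initially
all $1/2$. In each generation $t=0,1,\dots$ it does the following.
\begin{enumerate}
\item Sample $\lambda$ independent individuals $x\in\{0,1\}^n$, each having
independent bits with $\Pr(x_i=1)=p_i$.
\item Select the $\mu$ individuals with the largest values of
$\om(x)=x_1+\dots+x_n$, breaking ties uniformly at random. Let $r_i$ be the
fraction of them with a one at position~$i$.
\item Replace each $p_i$ by the point $p_i'$ of $[1/n,1-1/n]$ closest to~$r_i$.
\end{enumerate}
The variant \umdastar has no borders and sets $p_i'=r_i$. We let both algorithms
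run forever. The \emph{optimization time} is the number of samples drawn until
the all-ones string first appears.

Throughout, $\lambda=(1+\beta)\mu$ for a constant $\beta>0$, all other constants
depend only on~$\beta$, logarithms are natural, and $n$ is sufficiently large.
For $B\subseteq[n]=\{1,\dots,n\}$ we write
\[
p(B)=\sum_{i\in B}p_i,\qquad r(B)=\sum_{i\in B}r_i,\qquad
v(B)=\sum_{i\in B}p_i(1-p_i),
\]
and we put
\[
\phi=n-p([n]),\qquad \sigma=\sqrt{1+v([n])}.
\]
These symbols refer to the current generation, primes to the next one, and a
subscript~$t$ to generation~$t$. Probabilities concerning one generation are
conditional on the entire past. Since $\log p_i\ge-(1-p_i)/p_i$,
\begin{equation}\label{eq:opt}
\text{if all $p_i\ge1/4$, a sample is optimal with probability }
\prod_i p_i\ge e^{-4\phi}.
\end{equation}

\subsection{Tools from Probability Theory}

We use two classical facts. The distribution of a sum of independent Bernoulli
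variables is unimodal~\cite{Darroch64}. A sum of $m$ such variables exceeds its
mean by $z\ge0$ or more with probability at most $e^{-2z^2/m}$ (Hoeffding's
inequality~\cite{Hoeffding63}).

The \emph{score} of a sample $x$ is $F=\om(x)+U$, where $U$ is uniform on
$(0,1)$ and independent of everything else. The first lemma measures how a bit
is biased when the score is conditioned to be large.

\begin{lemma}\label{lem:bias}
Let $\theta\in\mathbb R$ and $A=\{F>\theta\}$. If
$\alpha\le\Pr(A)\le1-\alpha$ for some $\alpha\in(0,1/2]$, then for every~$i$
\[
\Pr(x_i=1\mid A)\ge p_i+\frac{\alpha^2}{6\sigma}\,p_i(1-p_i).
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{j\ne i}x_j+\lceil U-\theta\rceil$. Then $Y$ is independent of $x_i$
and $A=\{Y+x_i\ge1\}$. Hence $\Pr(A,\,x_i=1)=p_i\Pr(Y\ge0)$ and
$\Pr(A)=\Pr(Y\ge1)+p_i\Pr(Y=0)$, which gives
\begin{equation}\label{eq:bias}
\Pr(x_i=1\mid A)=p_i+p_i(1-p_i)\,\frac{\Pr(Y=0)}{\Pr(A)}.
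\end{equation}
Up to an integer shift, $Y$ is a sum of independent Bernoulli variables, so it
is unimodal. Its variance is at most~$\sigma^2$. Both half-lines $\{Y\ge0\}$ and
$\{Y\le0\}$ have probability at least~$\alpha$, and on one of them $0$ is a most
likely value. By Chebyshev's inequality, this half-line has mass at least
$\alpha-\alpha^2\ge\alpha/2$ within distance $\sigma/\alpha$ of $\E(Y)$. At most
$3\sigma/\alpha$ integers lie that close to $\E(Y)$. Thus
$\Pr(Y=0)\ge\alpha^2/(6\sigma)$.
\end{proof}

\subsection{The Behavior of Frequencies in One Generation}
\label{sec:onegen}

Selecting the $\mu$ largest scores is the same as the selection rule above. Let
the \emph{threshold} $\theta$ be the $(\mu+1)$st largest score. Once $\theta$
and the indices of the selected samples are given, the only constraint on each
selected sample is that its score exceed~$\theta$. Therefore, \emph{given
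$\theta$, the selected individuals, listed in the order of sampling, are
independent copies of $x$ conditioned on $A=\{F>\theta\}$.} Here and below,
$(x,F)$ is a fresh sample, and $\theta$ is held fixed in $\Pr(A)$. Put
\[
\alpha=\frac{\min\{1,\beta\}}{2+2\beta},\qquad \gamma=\frac{\alpha^3}{18},
\]
and call a generation \emph{typical} if $\alpha\le\Pr(A)\le1-\alpha$. The next
lemma is all that the upper bounds need to know about selection. It holds for
both algorithms.

\begin{lemma}\label{lem:key}
A generation is typical with probability at least $1-2e^{-\gamma\mu}$. For all
$B\subseteq[n]$ and $0<\delta\le\gamma/\sigma$,
\begin{equation}\label{eq:mgf}
\E\bigl(\indic{\text{typical}}\,e^{-\delta\mu(r(B)-p(B))}\bigr)
\le e^{-\delta\mu\gamma v(B)/\sigma}.
\end{equation}
Consequently, for all $z\ge0$,
\begin{equation}\label{eq:tail}
\Pr\bigl(\text{typical and }r(B)\le p(B)+\gamma v(B)/\sigma-z\bigr)
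\le e^{-\gamma\mu z/\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
The continuous function $y\mapsto\Pr(F>y)$ maps the $\lambda$ scores to
independent uniform variables on $[0,1]$, and $\Pr(A)$ is the $(\mu+1)$st
smallest of these. Both $\mu$ and $\lambda-\mu$ are at least $2\alpha\lambda$.
So in an atypical generation, one of the intervals $[0,\alpha]$ and
$[1-\alpha,1]$ contains at least $2\alpha\lambda$ of the variables. By
Hoeffding's inequality, this has probability at most
$2e^{-2\alpha^2\lambda}\le2e^{-\gamma\mu}$.

Now fix a typical~$\theta$ and let $W=\sum_{i\in B}(x_i-p_i)$. From
$e^{-w}\le1-w+w^2$ for $|w|\le1$, and from $\delta^2v(B)\le1$, we get
\[
\E(e^{-\delta W})\le\prod_{i\in B}\bigl(1+\delta^2p_i(1-p_i)\bigr)
\le e^{\delta^2v(B)}\le1+2\delta^2v(B).
\]
The variable $e^{-\delta W}-1+\delta W$ is therefore of mean at most
$2\delta^2v(B)$. It is nonnegative, so conditioning on $A$ raises its mean by a
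factor of at most $1/\alpha$. Together with Lemma~\ref{lem:bias}, this yields
\[
\E(e^{-\delta W}\mid A)
\le1-\frac{\delta\alpha^2v(B)}{6\sigma}+\frac{2\delta^2v(B)}{\alpha}
\le1-\frac{\delta v(B)}{\sigma}\Bigl(\frac{\alpha^2}{6}-\frac{2\gamma}{\alpha}\Bigr)
\le e^{-\delta\gamma v(B)/\sigma}.
\]
Given $\theta$, the variable $\mu(r(B)-p(B))$ is a sum of $\mu$ independent
copies of $W$ conditioned on~$A$. This proves~\eqref{eq:mgf}. Markov's
inequality with $\delta=\gamma/\sigma$ gives~\eqref{eq:tail}.
\end{proof}

We record the case $B=[n]$, $z=\gamma\sigma/2$. Here
$\gamma v(B)/\sigma\ge\gamma\sigma-1$, and the borders add at most $n\cdot1/n=1$
to~$\phi$. So with probability at least $1-3e^{-\gamma^2\mu/2}$, a generation is
typical and satisfies
\begin{equation}\label{eq:progress}
\phi'\le\phi+2-\gamma\sigma/2.
\end{equation}

\section{Above the Phase Transition}
\label{sec:above}

We begin with populations so large that no frequency is likely to become small.

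\begin{theorem}\label{thm:above}
Let $\lambda=(1+\beta)\mu$ for any constant $\beta>0$, and let
$\mu\ge c\sqrt n\log n$ for a sufficiently large constant~$c$. With probability
$1-O(1/n)$, the UMDA and the \umdastar each optimize \om in time
$O(\lambda\sqrt n)$. The expected optimization time of the UMDA is
$O(\lambda\sqrt n)$ as well.
\end{theorem}

If all frequencies are at least $1/4$, then $\sigma\ge\sqrt\phi/2$, and
\eqref{eq:progress} quickly drives $\phi$ down to a constant. The following
lemma supplies this condition.

\begin{lemma}\label{lem:quarter}
For all $i$ and $t$, the probability that generations $0,\dots,t-1$ are typical
and $p_{t,i}<1/4$ is at most $(t+1)e^{-\gamma\mu/(4\sqrt n)}$.
\end{lemma}

\begin{proof}
Let $h=\gamma\mu/\sqrt n$. Put $Z_t=e^{-hp_{t,i}}$ if generations $0,\dots,t-1$
are typical, and $Z_t=0$ otherwise. As $p_i'\ge\min\{r_i,1/2\}$, we have
$e^{-hp_i'}\le e^{-hr_i}+e^{-h/2}$. Since $\sigma\le\sqrt n$, we may
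apply~\eqref{eq:mgf} with $B=\{i\}$ and $\delta=\gamma/\sqrt n$, and we obtain
$\E(Z_{t+1})\le\E(Z_t)+e^{-h/2}$. Hence $\E(Z_t)\le(t+1)e^{-h/2}$, and Markov's
inequality gives $\Pr(Z_t\ge e^{-h/4})\le(t+1)e^{-h/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Let $T=\lceil16\sqrt n/\gamma\rceil$ and $D=(16/\gamma)^2$. Let $\mathcal E$ be
the event that each of the first $2T$ generations is typical,
satisfies~\eqref{eq:progress}, and starts with all frequencies at least $1/4$.
By Lemma~\ref{lem:quarter} and a union bound, $\mathcal E$ fails with
probability at most $3ne^{-\gamma^2\mu/2}+n^{3-\gamma c/4}=O(1/n)$.

On $\mathcal E$, these generations satisfy $\phi'\le\phi+2-\gamma\sqrt\phi/4$.
If $\phi\ge D$, then $\phi'\le\phi-\gamma\sqrt\phi/8$ and so
$\sqrt{\phi'}\le\sqrt\phi-\gamma/16$. If $\phi<D$, then $\phi'\le D+2$. Hence
generations $T,\dots,2T-1$ all start with $\phi\le D+2$. By~\eqref{eq:opt}, the
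probability that $\mathcal E$ holds and all of them miss the optimum is at most
$(1-e^{-4(D+2)})^T=O(1/n)$. This proves the first claim.

If the UMDA has not succeeded after $2T$ generations, it needs $O(n)$ further
generations in expectation by Theorem~\ref{thm:below}, whose proof does not use
this section. The expected total is $2T+O(1/n)\cdot O(n)=O(\sqrt n)$
generations.
\end{proof}

\section{Below the Phase Transition}
\label{sec:below}

For smaller $\mu$, many frequencies can fall to the lower border. The UMDA
recovers from this, whereas the \umdastar does not.

\begin{theorem}\label{thm:below}
Let $\lambda=(1+\beta)\mu$ for any constant $\beta>0$. If $\mu\ge c\log n$ for a
sufficiently large constant~$c$, then the UMDA optimizes \om in expected time
$O(\lambda n)$, from any initial vector in $[1/n,1-1/n]^n$. If
$\mu\le c'\sqrt n\log n$ for a sufficiently small constant $c'>0$, then the
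optimization time of the \umdastar is infinite with probability
$1-n^{-\Omega(1)}$.
\end{theorem}

The claim about the \umdastar is proved in the appendix, and we now consider the
UMDA. Let $L=\{i:p_i<1/2\}$ and $k=|L|$. As $\min\{y,1-y\}\le2y(1-y)$ on
$[0,1]$,
\begin{equation}\label{eq:close}
|\phi-k|\le2\sigma^2\qquad\text{and}\qquad p(L)\le2v(L)\le2\sigma^2.
\end{equation}
We fix the constants
\[
K_0=\frac6\gamma,\qquad C=2K_0^2+3,\qquad K=\frac{4C+6}{\gamma},\qquad
s=\frac{\gamma}{4K},\qquad a=\frac{\gamma s}{K}.
\]
They are chosen so that~\eqref{eq:progress} gives $\phi'\le\phi-1$ if
$\sigma\ge K_0$, and $\phi'\le\phi-2C-1$ if $\sigma>K$.

Call a generation \emph{regular} if it is typical,
satisfies~\eqref{eq:progress}, and, in case $\sigma\le K$, has $L'\subseteq L$.
If $\sigma\le K$ and $p_i\ge1/2$, then $p_i+\gamma p_i(1-p_i)/\sigma\ge1/2+s$,
because the left side increases with~$p_i$. By~\eqref{eq:tail} with $B=\{i\}$
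and $z=s$, the probability that the generation is typical and $i\in L'$ is then
at most $e^{-a\mu}$. For large~$c$ it follows that
\begin{equation}\label{eq:regular}
\Pr(\text{a generation is irregular})\le3e^{-\gamma^2\mu/2}+ne^{-a\mu}\le n^{-2}.
\end{equation}

A regular generation may increase $\phi$ when $\sigma$ is small, and it may
increase $k$ when $\sigma$ is large. We therefore use the potential
\[
M=\med\{\phi-C,\;k,\;\phi+C\}.
\]
It lies between $k$ and $\phi$, hence in $[0,n]$. The first of our two lemmas
shows that it is monotone.

\begin{lemma}\label{lem:median}
A regular generation has $M'\le M$. If in addition $\sigma>K$ or $L'\ne L$, then
$M'\le M-1$.
\end{lemma}

\begin{proof}
If $\sigma>K$, then $M'\le\phi'+C\le\phi-C-1\le M-1$. Otherwise $k'\le k$, and
$k'\le k-1$ if $L'\ne L$. If $K_0\le\sigma\le K$, then also $\phi'\le\phi-1$, and
both claims follow because the median is monotone in its arguments and commutes
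with translations. If $\sigma<K_0$, then $|\phi-k|\le C-3$ by~\eqref{eq:close}.
Hence $M=k$ and $\phi'-C\le\phi+2-C\le k-1$, so
$M'\le\max\{k',\phi'-C\}\le\max\{k',k-1\}$.
\end{proof}

Call a generation \emph{idle} if it is regular, misses the optimum, and has
$\sigma\le K$ and $L'=L$. We cut the run into \emph{phases}, each consisting of
zero or more idle generations followed by one that is not idle. Phases are short
because $p(L)$ tends to grow geometrically during them.

\begin{lemma}\label{lem:phase}
Whatever the past, a phase that starts with $|L|=k$ has expected length $O(1)$
if $k=0$, and $O\bigl(1+\log(n/k)+n/(\mu k)\bigr)$ if $k\ge1$.
\end{lemma}

\begin{proof}
All generations of the phase start with the same set~$L$. If $k=0$, then
$\sigma\le K$ implies $\phi\le2K^2$ by~\eqref{eq:close}. So by~\eqref{eq:opt},
each generation ends the phase with probability at least $e^{-8K^2}$.

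Let $k\ge1$. The lower border guarantees $p(L)\ge k/n$. Say that a generation
\emph{stalls} if it is idle and $r(L)\le(1+s)p(L)$. For $\sigma\le K$,
\eqref{eq:close} gives $\gamma v(L)/\sigma\ge2s\,p(L)$. Thus~\eqref{eq:tail}
with $B=L$ and $z=s\,p(L)$ shows that
\begin{equation}\label{eq:stall}
\Pr(\text{the generation stalls})\le e^{-a\mu p(L)}.
\end{equation}
An idle generation that does not stall has $p'(L)\ge r(L)>(1+s)p(L)$. It also
has $p'(L)\ge1/\mu$, since $r(L)$ is a positive multiple of $1/\mu$.

We divide the phase into \emph{attempts}. An attempt first waits for a
generation that does not stall. By~\eqref{eq:stall}, this takes at most
$1/(1-e^{-a\mu k/n})\le1+n/(a\mu k)$ generations in expectation. If the phase is
not over, the attempt then continues until a generation stalls or ends the
phase. Generation $j=0,1,\dots$ of this second part starts with
\[
p(L)\ge(1+s)^j\max\{1/\mu,\;k/n\}.
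\]
Idle generations have $p(L)\le2K^2$ by~\eqref{eq:close}, so the second part
lasts $O(1+\log(n/k))$ generations. By~\eqref{eq:stall}, it contains no stall,
and hence ends the phase, with probability at least
\[
\prod_{j\ge0}\bigl(1-e^{-a(1+s)^j}\bigr),
\]
which is a positive constant. These bounds hold for each attempt whatever the
past. The expected number of attempts is therefore $O(1)$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below} for the UMDA]
Let $\tau$ count the generations up to and including the first one that is
irregular or samples the optimum. By Lemma~\ref{lem:median}, every phase in this
period except the last lowers $M$ by at least~$1$. So there are at most $n+1$
phases. A phase that starts with $\sigma>K$ has length~$1$. A phase that starts
with $\sigma\le K$ starts with $|M-k|\le2K^2$ by~\eqref{eq:close}, so each value
of $k$ occurs in at most $4K^2+1$ such phases. Lemma~\ref{lem:phase} now gives
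\[
\E(\tau)=O(n)+O\biggl(\sum_{k=1}^n\Bigl(\log\frac nk+\frac{n}{\mu k}\Bigr)\biggr)
=O\Bigl(n+\frac{n\log n}{\mu}\Bigr)=O(n),
\]
where we used $n^n/n!\le e^n$. By~\eqref{eq:regular}, the period ends with an
irregular generation with probability at most
$\sum_{t\ge0}\Pr(\tau>t)\,n^{-2}=\E(\tau)/n^2\le1/2$. Otherwise the optimum has
been sampled. Both estimates hold from every frequency vector, so after a
failure we apply them again. The expected number of periods is at most~$2$, and
the expected number of generations is $O(n)$.
\end{proof}

\section*{Conclusions}

We have derived the bounds $O(\lambda\sqrt n)$ and $O(\lambda n)$ for the UMDA
on \om, for every constant ratio $\lambda/\mu>1$, from the single
inequality~\eqref{eq:mgf}. It is applied to three kinds of sets: single
positions, all positions, and the positions with frequency below $1/2$. We have
made no attempt to optimize the constants. Our argument does not decide whether
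$O(\lambda n)$ is tight when $\mu$ is both $\omega(\log n)$ and
$o(\sqrt n\log n)$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:below} for the \umdastar}

We show that some frequency reaches~$0$, where it stays, before the optimum is
sampled. Two further published inequalities are used.
\begin{itemize}
\item A sum of independent Bernoulli variables with variance $V>0$ takes each
value with probability at most $1/(2\sqrt V)$~\cite[Theorem~1]{BCV16}.
\item If a martingale starts at $0$ and has $m$ increments, each conditionally
confined to an interval of length~$\ell$, then it leaves $[-z,z]$ with
probability at most $2e^{-2z^2/(m\ell^2)}$ (the maximal Azuma--Hoeffding
inequality, see~\cite{McDiarmid98}).
\end{itemize}

If $\lambda\le\log n$, the positions are, independently and with probability
$2^{-\lambda}\ge n^{-0.7}$ each, zero in all initial samples, and the claim
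follows. So let $\mu=\Omega(\log n)$. Put $c'=\alpha/250$,
\[
T=\lceil30\mu/\log n\rceil,\qquad \eta=\frac{4}{\alpha\sqrt n},\qquad
g(y)=y+\eta y(1-y).
\]
Then $T=\Theta(\mu/\log n)$, $\eta T\le1/2$, and
$1+3\eta\mu+3\mu/T\le(\log n)/5$. Call a generation \emph{balanced} if it is
typical and starts with at least $n/2$ frequencies in $[1/4,3/4]$.

\paragraph{The bias is small.}
Fix $\theta$ in a balanced generation, and let $J$ be any set of
$\lfloor n^{1/3}\rfloor$ positions. The sum of the bits outside $J$ has variance
at least $n/16$, so it takes each value with probability at most $2/\sqrt n$.
Flipping one bit in $J$ thus changes the conditional probability of $A$, given
the bits in~$J$, by at most $2/\sqrt n$. Hence, given any values of some of the
bits in~$J$, the event $A$ has probability at least
$\alpha-2|J|/\sqrt n\ge\alpha/2$. Applying~\eqref{eq:bias} with these bits
frozen, we obtain for every other $i\in J$
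\begin{equation}\label{eq:upper}
p_i\le\Pr(x_i=1\mid A,\text{ frozen bits})\le g(p_i).
\end{equation}

\paragraph{Early generations are balanced.}
Let $q_{t,i}$ be the value of $\Pr(x_i=1\mid A)$ in generation~$t$, and let
$N_{t,i}=\sum_{u<t}(p_{u+1,i}-q_{u,i})$. In each generation, reveal the
threshold and then the selected individuals one by one. This embeds
$(N_{t,i})_{t\le T}$ in a martingale with $\mu T$ increments of range $1/\mu$.
So $\max_{t\le T}|N_{t,i}|>1/8$ has probability at most
$2e^{-\mu/(32T)}=n^{-\Omega(1)}$.

By Markov's inequality and Lemma~\ref{lem:key}, with probability
$1-n^{-\Omega(1)}$ at least $n/2$ positions have $\max_{t\le T}|N_{t,i}|\le1/8$
and generations $0,\dots,T$ are typical. In that case, induction on $t\le T$
using~\eqref{eq:upper} gives $|p_{t,i}-1/2|\le1/8+t\eta/4\le1/4$ at these
positions. So generations $0,\dots,T$ are all balanced. The probability that one
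of them is balanced and samples the optimum is at most
$(T+1)\lambda(3/4)^{n/2}$.

\paragraph{Comparison with independent chains.}
Fix one set~$J$, and take independent uniform variables $\xi_{t,i,j}$ on
$(0,1)$. In generation~$t$, draw $\theta$ and then generate the bits $i\in J$ of
the $j$th selected individual in turn. Set bit $i$ to $1$ if $\xi_{t,i,j}$ is at
most its conditional probability of being~$1$. Define
\[
y_{0,i}=\tfrac12,\qquad
y_{t+1,i}=\tfrac1\mu\,\bigl|\{j\le\mu:\xi_{t,i,j}\le g(y_{t,i})\}\bigr|.
\]
These chains are independent for different $i\in J$. As $g$ is increasing,
\eqref{eq:upper} gives $p_{T+1,i}\le y_{T+1,i}$ whenever generations $0,\dots,T$
are balanced. It remains to show that $\Pr(y_{T+1,i}=0)\ge n^{-1/5}$, since then
some chain ends at $0$ with probability at least
$1-(1-n^{-1/5})^{|J|}=1-e^{-n^{\Omega(1)}}$.

\paragraph{Counting ancestors.}
One such chain has the law of the fraction of ones in successive layers of $\mu$
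bits, built as follows. The bits of layer~$1$ are independent and equal $0$ with
probability $1-g(1/2)\ge1/e$. Each bit of a later layer picks a uniform parent
in the previous layer, picks a second independent one with probability~$\eta$,
and takes the OR of its parents.

Let $R_j$ count the ancestors of layer $T+1$ in layer $T+1-j$, and let
$m_j=\E(R_j)\le\mu$. A set of $R\le\mu$ bits has in expectation
$\mu(1-(1-1/\mu)^R)\le R-R(R-1)/(3\mu)$ distinct first parents, and at most
$\eta R$ second parents. With $b=1+3\eta\mu$, Jensen's inequality therefore
gives
\[
m_{j+1}-b\le(m_j-b)\Bigl(1-\frac{m_j}{3\mu}\Bigr).
\]
So once $m_j\le b$ this remains true, and until then $1/(m_j-b)$ grows by at
least $1/(3\mu)$ per step. Hence $m_T\le b+3\mu/T\le(\log n)/5$. Layer $T+1$ is
all zero if its ancestors in layer~$1$ are, so
\[
\Pr(y_{T+1,i}=0)\ge\E(e^{-R_T})\ge e^{-m_T}\ge n^{-1/5}.
\]
This completes the proof.\qed

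\end{document}
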